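# The Memory Cost of Black-Box Ranked Enumeration for MSO on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to enumerate the answers to a fixed MSO query with free first-order variables on a tree, ordered by a subset-monotone ranking function given as a black box. Amarilli, Bourhis, Capelli and Monet solve this problem with linear preprocessing and logarithmic delay, but they store every answer produced. We determine, up to polylogarithmic factors, how far this memory can be reduced.

On a tree with $N$ nodes, their time bounds can be achieved with memory $\tilde O(N+\sqrt{NK})$ for the first $K$ answers. This is optimal in the worst case over queries: we prove an unconditional $\Omega(\sqrt{NK})$ lower bound on the product of memory and worst-case delay, even with randomization and unlimited preprocessing time. For every individual query with $\Theta(N^d)$ answers in the worst case, where $d\ge1$, the optimal memory for a complete enumeration with polylogarithmic delay is $N^{\lceil d/2\rceil}$, up to polylogarithmic factors. We also show that the square-root bound fails for general smooth multivalued d-DNNF circuits.

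**Keywords:** enumeration, knowledge compilation, monadic second-order logic, time-space tradeoffs

## 1 Introduction

Enumeration algorithms make it possible to go through a query result that is too large to be stored. For a fixed monadic second-order (MSO) query with free first-order variables, the answers on a tree with $N$ nodes can be listed with linear preprocessing and constant delay [4, 15]. Linear memory suffices for the whole enumeration, however many answers there are.

In *ranked enumeration*, the answers must come by nonincreasing score. Amarilli, Bourhis, Capelli and Monet [2] showed that, on trees, this costs little time. For every *subset-monotone* ranking function, they achieve preprocessing $O(N)$ and delay $O(\log(K+1))$, where $K$ counts the answers already produced. They compile the answers into a smooth multivalued d-DNNF circuit, and they only use the ranking function by evaluating it on partial assignments. However, their algorithm keeps all $K$ answers in memory, so it eventually materializes the entire result.

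The same cost appears elsewhere. For acyclic joins, the algorithms of Deep and Koutris [10] and of Tziavelis, Gatterbauer and Riedewald [20] have memory bound $O(N+K)$. Deep and Koutris single this out as a major difference from unranked enumeration. On words, the algorithm of Bourhis et al. [7] and the faster ones of Gawrychowski, Manea and Schmid [14] also use structures that grow with the output. Lohrey [16] treats compressed words, for a different notion of order. A smaller memory is known for Cartesian products: the priority-queue technique of Schroeppel and Shamir [18] lists the product of $n$ lists of length $N$ in order with memory $O(N^{\lceil n/2\rceil})$. We know of no published memory bound sublinear in $K$ for the problem of [2], and of no superlinear lower bound.

**Contributions.** We show that the memory of [2] can be reduced to the geometric mean of the input and output sizes, and in general no further. Throughout, the ranking function is an oracle whose description is not counted as memory, and delay means worst-case delay. The notation $\tilde O$ hides factors polylogarithmic in $N$. Our lower bounds use no complexity assumption, and they allow randomization and unlimited preprocessing time.

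**Result 1.** *For every odd $n\ge3$, there is an MSO query with $n$ free first-order variables with the following property. For all $2\le N\le K\le N^n$, there is a tree of size $\Theta(N)$ with at most $K$ answers on which any algorithm that handles all subset-monotone ranking oracles with delay $\Delta$ and $S$ bits of memory has $\Delta S=\Omega(\sqrt{NK})$.*

The hard ranking functions are sums of integer weights, with a rule that breaks the ties at one value of the sum. For instance, rank the triples $(a,b,c)\in[m]^3$ by their sum. Among the $\Theta(m^2)$ triples of sum $m$, any two coordinates determine the third. We show that, as a consequence, subset-monotonicity allows *every* order on these triples. An algorithm that reaches them must therefore sort an arbitrary list of length $\Theta(m^2)$.

Our second result matches this lower bound.

**Result 2.** *For every fixed MSO query with free first-order variables, ranked enumeration under a subset-monotone ranking oracle is possible with preprocessing $O(N)$, delay $O(\log(K+1))$, and memory $\tilde O(N+\sqrt{NK})$ up to the $K$-th answer, for all $K$ simultaneously.*

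Result 1 concerns particular queries. For complete enumerations we can classify all queries. A satisfiable query has a computable integer *growth degree* $d$: its maximum number of answers on trees with at most $N$ nodes is $\Theta(N^d)$ [12, Claim 1.2].

**Result 3.** *Fix an MSO query with free first-order variables and growth degree $d\ge1$. Under subset-monotone ranking oracles, all its answers can be enumerated with preprocessing $O(N)$, delay $O(\log(K+1))$ and memory $\tilde O(N^{\lceil d/2\rceil})$. Conversely, every algorithm has $\Delta S=\Omega(N^{\lceil d/2\rceil})$ on some tree with at most $N$ nodes.*

Thus polylogarithmic delay is compatible with quasilinear memory exactly for the queries with $O(N^2)$ answers. The lower bound also shows that the Schroeppel–Shamir technique is an essentially optimal black-box enumeration method, including the rounding up for odd $n$.

Last, we show that Result 2 does not extend to the circuit class used in [2].

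**Result 4.** *Fix $\varepsilon>0$. For all $2\le N\le K\le N^{5/2}$, there is a smooth multivalued d-DNNF with constantly many variables, size $O(N)$ and at most $K$ satisfying assignments on which ranked enumeration under subset-monotone ranking oracles requires $\Delta S=\Omega(N(K/N)^{2/3-\varepsilon})$.*

For these circuits we also obtain a tradeoff between memory and total time. When the number of variables is unbounded, we show that polynomial delay requires exponential memory.

The upper bounds apply in particular to explicitly given sums of weights. The lower bounds do not: they rely on oracle access, and on ranking functions that have ties.

**Paper structure.** Section 2 fixes the definitions and the model. Section 3 develops the lower bound method and proves Result 4. Section 4 gives a low-memory algorithm for tree-shaped circuits. Section 5 applies both to MSO and proves Results 1 to 3. Section 6 lists open questions.

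## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and logarithms are in base 2.

**Assignments and ranking functions.** Let $X=\{x_1,\dots,x_n\}$ be a nonempty set of variables and $D$ a finite domain. A *partial assignment* maps a subset of $X$, its *support*, to $D$. For partial assignments with disjoint supports, $\tau\times\sigma$ denotes their union. We extend this notation to sets.

A *ranking function* $w$ gives a score to each partial assignment. As in [2], it is *subset-monotone* if
$$w(\tau)\le w(\tau')\quad\Longrightarrow\quad w(\tau\times\sigma)\le w(\tau'\times\sigma)$$
whenever the support of $\sigma$ is disjoint from those of $\tau$ and $\tau'$. A *ranked enumeration* of $R\subseteq D^X$ lists each element of $R$ once, by nonincreasing score. Ties may come in any order.

**Circuits and formulas.** By *circuit* we mean a smooth multivalued d-DNNF [2]. Each gate $g$ represents a nonempty set $\mathsf{rel}(g)$ of assignments with a common support $\mathsf{var}(g)$. There are three kinds of gates:

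- An input $\langle x:v\rangle$ represents the single assignment $[x\mapsto v]$.
- A $\times$-gate represents the product of its two inputs, which have disjoint variables.
- A $\uplus$-gate represents the union of its inputs, which have the same variables and represent disjoint sets.

A circuit represents the set of its output gate. We put $\#g=|\mathsf{rel}(g)|$. A *formula* is a circuit whose graph is a tree. In a formula, $|g|$ is the number of gates of the subformula rooted at $g$.

**Model of computation.** Our algorithms run on a RAM with cells of $\Theta(\log N)$ bits, where $N\ge2$ measures the input size. The input is read-only and the output is write-only. An oracle returns $w(\tau)$ in constant time, and a score occupies $O(1)$ cells. *Memory* includes all working cells, in particular those filled during preprocessing. Except in Proposition 3.6, $n$ is constant. Hidden constants may depend on $n$ and on the query.

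The lower bounds hold in a more liberal model. Fix the input tree or circuit. An algorithm *retains $S$ bits* if, at the end of preprocessing and after each output, its configuration belongs to a fixed set of size at most $2^S$. A RAM using $s$ cells retains $O(s\log N)$ bits, and we always assume $S\ge\log N$. The algorithm may toss fresh coins at any step. For each subset-monotone $w$, it must be correct with probability at least $1/2$.

We write $\Delta$ for the worst-case delay, and $t_{\mathrm{tot}}$ for the worst-case total time after preprocessing. We only use the fact that each oracle call and each output takes at least one step.

## 3 Memory Lower Bounds for Smooth Multivalued d-DNNFs

This section proves the following strengthening of Result 4.

**Theorem 3.1.** *For every $\varepsilon>0$ there is an $n$ such that, for all $2\le N\le K\le N^{5/2}$, some circuit with $n$ variables, size $O(N)$ and at most $K$ satisfying assignments forces every ranked enumeration algorithm for subset-monotone oracles to satisfy*
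$$\Delta S=\Omega(M)\quad\text{and}\quad t_{\mathrm{tot}}\,S=\Omega(M^2),\qquad\text{where }M=N(K/N)^{2/3-\varepsilon}.$$

We first find sets of assignments on which subset-monotonicity permits any order. We then show that such sets are expensive to enumerate. These two steps are reused in Section 5. Last, we construct the circuit.

### 3.1 Free Sets

A *slice* is a set of the form
$$\Big\{\eta\in D^X:\ \sum_{x\in X}h_x(\eta(x))=t\Big\},$$
with integer weights $h_x:D\to\mathbb Z$. A condition $\eta(x)\in U$ defines a slice. So does a condition $\varphi(\eta(x))=\psi(\eta(y))$, after numbering the values of $\varphi$ and $\psi$.

An intersection of slices is a slice: multiply the equations by successive powers of a sufficiently large integer and add them. For constant $n$, we will only intersect constantly many slices with polynomially bounded weights, so all scores below fit in $O(1)$ cells.

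A *square* is a set $\{\tau,\tau'\}\times\{\sigma,\sigma'\}$, where $\tau\ne\tau'$ have some support $Y$ and $\sigma\ne\sigma'$ have support $X\setminus Y$.

**Definition 3.2.** A set $H\subseteq D^X$ is *free* if it is contained in a slice $E$ such that no square contained in $E$ meets $H$.

**Lemma 3.3.** *Let $E$ be a slice. Suppose there are $d$ variables such that the values of any $\lceil d/2\rceil$ of them determine an element of $E$ uniquely. Then $E$ is free.*

*Proof.* Suppose $E$ contains a square. By symmetry, assume that $Y$ contains at least $\lceil d/2\rceil$ of these variables. Then $\tau\times\sigma=\tau\times\sigma'$, a contradiction. ∎

**Lemma 3.4.** *Let $H$ be free and $M=|H|$. For each bijection $f:H\to[M]$ there is a subset-monotone ranking function $w_f$ such that:*

1. *in any ranked enumeration of a superset of $H$, the elements of $H$ appear consecutively, by decreasing value of $f$;*
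2. *$w_f(\tau)$ can be computed by inspecting $f$ on at most one element, which depends only on $\tau$.*

*Proof.* Let the weights $h_x$ and the target $t$ define a slice $E$ as in Definition 3.2. Replace $h_{x_i}$ by $2^nh_{x_i}+2^{i-1}$ and $t$ by $2^nt+2^n-1$. This does not change $E$. For a partial assignment $\tau$, let $h(\tau)$ be the sum of its weights. Then $h(\tau)\bmod 2^n$ determines the support of $\tau$.

Define the *bonus* $b(\tau)$ to be $f(\eta)$ if $\tau$ has exactly one extension $\eta$ in $H$, and $0$ otherwise. Set
$$w_f(\tau)=(M+1)\,h(\tau)+b(\tau).$$
Property 2 is immediate. For property 1, the elements $\eta\in H$ have scores $(M+1)t+f(\eta)$, while every other total assignment has a score divisible by $M+1$.

To prove subset-monotonicity, suppose $w_f(\tau)\le w_f(\tau')$ with $\tau\ne\tau'$, and let $\sigma$ be disjoint from both. Bonuses lie between $0$ and $M$, so $h(\tau)\le h(\tau')$. If this inequality is strict, then $h(\tau\times\sigma)<h(\tau'\times\sigma)$ and we are done.

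Otherwise, $\tau$ and $\tau'$ have the same support $Y$. They also have the same set of completions to an element of $E$, namely
$$Z=\{\rho\in D^{X\setminus Y}: h(\rho)=t-h(\tau)\}.$$
There are three cases.

- If $|Z|\ge2$, each element of $\{\tau,\tau'\}\times Z$ lies in a square contained in $E$, so none belongs to $H$. Then $\tau\times\sigma$ and $\tau'\times\sigma$ have bonus $0$ and are tied.
- If no element of $Z$ extends $\sigma$, they again have bonus $0$ and are tied.
- Otherwise $Z=\{\rho\}$, where $\rho$ extends $\sigma$. Then $\tau\times\sigma$ has the same extensions in $H$ as $\tau$, and likewise for $\tau'$. Hence $w_f(\tau\times\sigma)-w_f(\tau'\times\sigma)=w_f(\tau)-w_f(\tau')\le0$. ∎

### 3.2 From Free Sets to Memory

Enumerating a free set amounts to sorting an arbitrary permutation. The next proof is the classical time-space argument for sorting, due to Borodin and Cook [6] and Beame [5], adapted to our model.

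**Proposition 3.5.** *Let $R\subseteq D^X$ contain a free set of size $M\ge1$. Consider an algorithm for ranked enumeration of $R$ under subset-monotone oracles that retains $S$ bits, and put $k=S+\lceil\log M\rceil+2$. Then*
$$\Delta\ge \frac{M}{4k}\qquad\text{and}\qquad t_{\mathrm{tot}}\ge \frac{M^2}{8k}.$$

*Proof.* If $k>M/4$, use $\Delta\ge1$ and $t_{\mathrm{tot}}\ge M$. Assume now that $k\le M/4$. Choose $f$ uniformly at random and use the oracle $w_f$. A correct run outputs $f^{-1}(M),f^{-1}(M-1),\dots$ consecutively. Divide a prefix of this sequence into $\lfloor M/k\rfloor$ *batches* of $k$ outputs.

Fix a batch number, a configuration and a sequence of future coin tosses, all independently of $f$. We bound the probability that the algorithm, started in this configuration, outputs this batch using at most $M/4$ oracle calls.

Simulate it until it produces $k$ outputs or is about to exceed this budget. Each call inspects $f$ on at most one element. Then inspect $f$ on the outputs that lie in the free set. Finally, inspect further elements until exactly $q=\lfloor M/2\rfloor$ distinct elements have been inspected.

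Each new inspection returns a uniformly random unused value. The values seen therefore form a uniformly random $q$-subset of $[M]$. If the batch was output correctly, this subset contains $k$ prescribed values. This has probability
$$\prod_{i=0}^{k-1}\frac{q-i}{M-i}\le2^{-k}.$$

Sum over all configurations and batch numbers. The probability that the actual run outputs some batch with at most $M/4$ calls is then at most $2^S M\,2^{-k}\le1/4$. Hence some correct run makes more than $M/4$ calls in every batch. In that run, some delay exceeds $M/(4k)$, and the total time exceeds $\lfloor M/k\rfloor M/4\ge M^2/(8k)$. ∎

When $M$ is polynomial in $N$, we have $k=O(S)$. The conclusions then read $\Delta S=\Omega(M)$ and $t_{\mathrm{tot}}S=\Omega(M^2)$.

### 3.3 Hard Circuits

*Proof of Theorem 3.1.* Choose a constant $L$ with $(2L-1)/(3L+2)\ge2/3-\varepsilon$, and put
$$p=\big\lfloor(K/N)^{1/(3L+2)}\big\rfloor,\qquad b=\lfloor N/p^{2L+1}\rfloor.$$
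Since $1\le K/N\le N^{3/2}$, both numbers are positive.

The assignments will describe three walks of length $L$ with a common origin. Let $G=(\mathbb Z/p\mathbb Z)^L$, with unit vectors $e_1,\dots,e_L$, and let $V=[b]\times G\times G$. For $v=(\beta,y,z)\in V$ and $a\in\{0,\dots,p-1\}$, define
$$
\begin{aligned}
\mathrm{step}_{1,i}(v,a)&=(\beta,\ y+ae_i,\ z),\\
\mathrm{step}_{2,i}(v,a)&=(\beta,\ y,\ z+ae_i),\\
\mathrm{step}_{3,i}(v,a)&=(\beta,\ y+ae_i,\ z+ae_i).
\end{aligned}
$$
There are $3L$ variables $x_{s,i}$, taking values $(v_{s,i},a_{s,i})\in V\times\{0,\dots,p-1\}$. Let $R$ be defined by
$$v_{1,1}=v_{2,1}=v_{3,1},\qquad v_{s,i+1}=\mathrm{step}_{s,i}(v_{s,i},a_{s,i})\quad(s\in[3],\ i<L).$$
Then $|R|=bp^{5L}\le Np^{3L-1}\le K$. To represent $R$, use the gates
$$g_{s,i,v}=\biguplus_a\ \langle x_{s,i}:(v,a)\rangle\times g_{s,i+1,\mathrm{step}_{s,i}(v,a)},$$
omitting the second factor when $i=L$. The output is $\biguplus_v g_{1,1,v}\times g_{2,1,v}\times g_{3,1,v}$. This circuit has size $O(bp^{2L+1})=O(N)$.

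Let $H\subseteq R$ be defined by the integer equations $a_{1,i}+a_{2,i}+a_{3,i}=p-1$ for $i\in[L]$. It is an intersection of slices, and
$$|H|=bp^{2L}\binom{p+1}{2}^{L}=\Omega(Np^{2L-1})=\Omega\big(N(K/N)^{2/3-\varepsilon}\big).$$

Write $(\beta,y,z)$ for the origin and $a_s=(a_{s,1},\dots,a_{s,L})$. The value of $x_{s,L}$ determines the endpoint of walk $s$. The three endpoints are
$$(\beta,\ y+a_1,\ z),\qquad(\beta,\ y,\ z+a_2),\qquad(\beta,\ y+a_3,\ z+a_3).$$
Any two of them determine the origin and the two corresponding vectors $a_s$. In $H$, this determines the third vector as well. So $H$ is free, by Lemma 3.3 applied to $x_{1,L},x_{2,L},x_{3,L}$. Proposition 3.5 concludes the proof. ∎

For $K=\lfloor N^{5/2}\rfloor$, polylogarithmic delay thus requires memory close to $N^2$, whereas $\sqrt{NK}\le N^{7/4}$. Even without any bound on the delay, total time $\tilde O(K)$ requires memory close to $N^{3/2}$.

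**Unboundedly many variables.** In [2], superpolynomial memory is named as an obstacle to handling free second-order variables. This obstacle is inherent in the oracle model. It already occurs for $\{0,1\}^n$, which has a formula of size $O(n)$ and is the answer set of the trivial query with one free set variable. The proof follows the standard random construction of intersecting codes (see [9]).

**Proposition 3.6.** *Ranked enumeration of $\{0,1\}^n$ under subset-monotone oracles with $O(n)$-bit scores requires $\Delta S=\Omega((2/\sqrt3)^n/n^2)$.*

*Proof.* Let $q=\lceil\sqrt{2\cdot3^n}\rceil$. Choose $c_1,\dots,c_n$ independently and uniformly in $[q]$, and put $h(\eta)=\sum_ic_i\eta(x_i)$.

Call $\eta$ *bad* if it lies in a square on which $h$ is constant. In that case there are disjoint nonempty sets $I,J$ of variables such that flipping $I$ in $\eta$ preserves $h$, and so does flipping $J$. For fixed $I$ and $J$, these events are independent and each has probability at most $1/q$. So $\eta$ is bad with probability at most $3^n/q^2\le1/2$.

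Fix weights for which at least $2^{n-1}$ assignments are not bad. At least $2^{n-1}/(nq+1)$ of these share a value of $h$, and they form a free set. Apply Proposition 3.5, where $k=O(Sn)$. ∎

## 4 Ranked Enumeration with Square-Root Memory for Formulas

The circuits of Theorem 3.1 share their gates heavily. We now show that, at constant depth and without sharing, square-root memory is enough.

**Theorem 4.1.** *Fix the number of variables and a bound on the depth. Given a formula $F$ with $N$ gates and a subset-monotone ranking oracle, we can perform ranked enumeration of $\mathsf{rel}(F)$ with preprocessing $\tilde O(N)$, delay $O(\log N)$, and memory $\tilde O(N+\sqrt{NK})$ up to the $K$-th output.*

Section 4.1 obtains this memory bound with $|\mathsf{rel}(F)|$ in place of $K$. Section 4.2 partitions $\mathsf{rel}(F)$ into layers that follow the ranking approximately. Section 4.3 applies the first construction to each layer shortly before it is needed. Note that $\#g\le N^n$ for every gate, and that these numbers can be computed bottom-up.

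### 4.1 Partitioning into Products

A *product partition* of $R$ is an expression $R=\biguplus_iA_i\times B_i$ with explicitly listed sets $A_i,B_i$. The division of the variables between the two factors may depend on $i$. The *cost* of the partition is $\sum_i(|A_i|+|B_i|)$. The following lemma is the technique of [18].

**Lemma 4.2.** *From a product partition of $R$ of cost $m$, we can build in time $O(m\log m)$ a structure of size $O(m)$ that reports a best remaining element of $R$ in time $O(1)$ and removes it in time $O(\log m)$.*

*Proof.* Sort each $B_i$ by nonincreasing score. For each $\tau\in A_i$, this order also sorts $\{\tau\}\times B_i$, by subset-monotonicity. Merge these implicit lists using a heap with one cursor for each pair $(i,\tau)$. ∎

**Lemma 4.3.** *Let $F$ be a formula of constant depth with $s$ gates and $r$ satisfying assignments. A product partition of $\mathsf{rel}(F)$ of cost $\tilde O(\sqrt{sr})$ can be computed in time $\tilde O(s+\sqrt{sr})$, where $\tilde O$ hides powers of $\log s$.*

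*Proof.* Replace each $\uplus$-gate by a balanced tree of binary $\uplus$-gates. The formula now has $O(s)$ gates and depth $O(\log s)$.

We define a procedure $\mathsf{Split}(A,g,B)$ that partitions $A\times\mathsf{rel}(g)\times B$. Here $A$ and $B$ are products of at most $n$ sets of the form $\mathsf{rel}(g')$, represented by their gates. The initial call is on the output gate, with $A$ and $B$ containing only the empty assignment. After swapping $A$ and $B$ if necessary so that $|A|\ge|B|$, proceed as follows.

1. If $|A|\ge|B|\cdot\#g$, emit the product with factors $A$ and $B\times\mathsf{rel}(g)$. This case always applies when $g$ is an input.
2. Otherwise, if $g=g_1\uplus g_2$, call $\mathsf{Split}(A,g_1,B)$ and $\mathsf{Split}(A,g_2,B)$.
3. Otherwise $g=g_1\times g_2$, say with $\#g_1\le\#g_2$. Call $\mathsf{Split}(A,g_2,B\times\mathsf{rel}(g_1))$.

The *mass* of a call is $\mu=|A|\cdot\#g\cdot|B|$. In cases 2 and 3 we have $|B|^2\le|A|^2<\mu$. In case 3 we also have
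$$(|B|\cdot\#g_1)^2\le|A|\,|B|\cdot\#g_1\cdot\#g_2=\mu.$$
So both sets passed to a recursive call have size at most $\sqrt\mu$. If that recursive call emits a product, its cost is at most $2\sqrt\mu$.

There are $O(s)$ calls, since each gate of a formula is visited at most once. Calls at the same recursion depth handle disjoint sets, so all masses sum to $O(r\log s)$. By the Cauchy–Schwarz inequality, the total cost is at most
$$2+4\sum_{\text{calls}}\sqrt\mu=O\big(\sqrt{sr\log s}\big).$$
Finally, as no gate is empty, the emitted factors can be listed by backtracking in time $O(\log s)$ per element. ∎

### 4.2 Partitioning into Layers

A *$\kappa$-layering* of a gate $g$ is a partition $\mathsf{rel}(g)=L_0\uplus L_1\uplus\cdots$, with empty parts allowed, such that for all $j\ge0$:

- **(Size)** $|L_j|\le\kappa2^j$.
- **(Domination)** For each $\tau\in L_{\ge j}$, at least $2^j$ elements of $L_{\le j}$ have score at least $w(\tau)$.

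Here $L_{\ge j}$ and $L_{\le j}$ denote unions of layers. By Domination, a nonempty layer has index at most $\log\#g$.

**Lemma 4.4.** *For $F$ as in Theorem 4.1, we can compute in time $\tilde O(N)$ a $\log^{O(1)}N$-layering of the output gate. Each nonempty layer is given by a formula of constant depth and size $\tilde O(N)$.*

*Proof.* We define layerings bottom-up. An input has the single layer $L_0$, with $\kappa=1$.

*Product gates.* Suppose the inputs have layerings $(L'_i)$ and $(L''_i)$ with parameter $\kappa$. Set
$$L_j=\biguplus_{i'+i''=j}L'_{i'}\times L''_{i''}.$$
Then $|L_j|\le(j+1)\kappa^22^j$, so the new parameter is $O(\kappa^2\log N)$.

For Domination, let $\tau'\times\tau''\in L'_{i'}\times L''_{i''}$ and $j\le i'+i''$. Write $j=j'+j''$ with $0\le j'\le i'$ and $0\le j''\le i''$. There are $2^{j'}$ elements of $L'_{\le j'}$ at least as good as $\tau'$, and $2^{j''}$ elements of $L''_{\le j''}$ at least as good as $\tau''$. Their $2^j$ products lie in $L_{\le j}$. By two applications of subset-monotonicity, they are at least as good as $\tau'\times\tau''$.

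*Union gates.* Suppose each input $a$ has a layering $(L^a_i)$ with parameter $\kappa$. Consider all pairs $(a,i)$ such that $L^a_{\ge i}$ is nonempty. The *key* of $(a,i)$ is the largest score in $L^a_{\ge i}$. Its *weight* is $u_i$, where $u_0=1$ and $u_i=2^{i-1}$ for $i\ge1$. Thus $u_0+\dots+u_i=2^i$.

Sort the pairs by nonincreasing key, breaking ties by increasing $i$. The pairs of each input then occur in the order $i=0,1,\dots$. Let $W(a,i)$ be the total weight up to and including $(a,i)$. Put the elements of $L^a_i$ in layer $\lfloor\log W(a,i)\rfloor$.

The pairs sent to layer $j$ have total weight below $2^{j+1}$, and $|L_i^a|\le2\kappa u_i$. So Size holds with parameter $4\kappa$.

For Domination, let $\tau\in L^a_i$ with $W(a,i)\ge2^j$. Consider the shortest prefix of the sorted list whose weight is at least $2^j$. It ends no later than $(a,i)$, so all its keys are at least $w(\tau)$. The weight of its last pair is either $1$ or at most the total weight before that pair, which is below $2^j$. Hence the prefix has weight below $2^{j+1}$, and all its pairs are sent to layers of index at most $j$.

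For each input $a'$ occurring in the prefix, let $(a',i')$ be its last pair there. Apply Domination for $a'$ to an assignment attaining the key of this pair. We obtain $2^{i'}$ elements of $L^{a'}_{\le i'}$ with score at least $w(\tau)$. Different inputs give disjoint sets, and the numbers $2^{i'}$ sum to the weight of the prefix. This proves Domination.

*Computation.* As the depth is constant, the final parameter is $\log^{O(1)}N$. We represent the layers by a circuit. It has one gate for each nonempty layer of each gate of $F$, and one for each nonempty product $L'_{i'}\times L''_{i''}$. Along with each new gate we compute a best assignment, by taking products and maxima, and this gives the keys. The construction takes time $\tilde O(N)$.

The new circuit has constant depth, and $O(\log^2N)$ gates for each gate of $F$. Its paths project onto paths of $F$. Since $F$ is a tree, only $\tilde O(N)$ paths descend from the layers of the output gate. Unfolding the circuit therefore gives the required formulas. ∎

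### 4.3 Enumeration Phase

*Proof of Theorem 4.1.* Compute the layers of Lemma 4.4. To *open* a layer is to apply Lemma 4.3 and then Lemma 4.2 to it. For some constant $c$, opening $L_j$ takes time and memory
$$O\big((N+\sqrt{N2^j})\log^cN\big).$$

Let $j_0\ge2$ be minimal with $2^{j_0}\ge N\log^{2c}N$. We open $L_0,\dots,L_{j_0}$ during preprocessing, in time $\tilde O(N)$. For $j>j_0$, opening $L_j$ takes time $O(2^j)$. We spread this work over the outputs numbered $2^{j-2}+1,\dots,2^{j-1}$, at constant cost per output.

To produce an output, we compare the best remaining elements of the $O(\log N)$ open layers and remove a best one. This takes time $O(\log N)$.

When we produce the $K$-th output, all layers up to $j=\lceil\log K\rceil$ are open. Let $\tau$ belong to a layer that is not open. By Domination, at least $2^j\ge K$ elements of open layers have score at least $w(\tau)$, and one of them has not been output yet. So the algorithm always outputs a best remaining assignment, and it does not stop early.

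At this point, no work has started on layers beyond $\max(j_0,j+1)$. Summing the memory of the layers up to this index gives $\tilde O(N+\sqrt{NK})$. ∎

## 5 Application to MSO Queries on Trees

As in [2], trees are rooted, ordered, full binary trees labeled over a fixed alphabet $\Lambda$. The *answers* to a query $\Phi(x_1,\dots,x_n)$ on $T$ are the assignments of nodes to variables that satisfy $\Phi$. All free variables are first-order, and all algorithms must handle every subset-monotone ranking oracle.

### 5.1 Lower Bound

We begin with Result 1.

**Theorem 5.1.** *For every odd $n\ge3$ there is an MSO query $\Phi_n(x_1,\dots,x_n)$ such that, for all $2\le N\le K\le N^n$, some tree of size $\Theta(N)$ with at most $K$ answers forces $\Delta S=\Omega(\sqrt{NK})$.*

The free set comes from a standard code. Vandermonde matrices and codes play a related role in the lower bounds for linear degeneracy testing of Erickson [11], where the exponent $\lceil d/2\rceil$ also appears, and of Ailon and Chazelle [1].

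**Lemma 5.2.** *Fix $d\ge1$. For every $m\ge1$, there is a set $V\subseteq[m]^d$ of size $\Omega(m^{\lceil d/2\rceil})$ in which any $\lceil d/2\rceil$ coordinates determine the vector. It is defined by $\lfloor d/2\rfloor$ linear equations with constant integer coefficients.*

*Proof.* Put $r=\lfloor d/2\rfloor$. The map $a\mapsto(\sum_{s=1}^ds^ia_s)_{0\le i<r}$ takes $O(m^r)$ values on $[m]^d$. Let $V$ be a largest fiber. If two vectors of $V$ agree on $d-r$ coordinates, their difference has at most $r$ nonzero entries and lies in the kernel of the map. Any $r$ columns of its matrix form an invertible Vandermonde matrix, so the difference is zero. ∎

*Proof of Theorem 5.1.* Use two labels, marked and unmarked. The query $\Phi_n$ says that $x_1,\dots,x_n$ are leaves with a common marked ancestor, where a node counts as its own ancestor.

Put $m=\lfloor(K/N)^{1/(n-1)}\rfloor$, so that $1\le m\le N$, and $b=\lfloor N/m\rfloor$. Take a tree with $b$ leaves and replace each leaf by a tree with $m$ leaves, called a *block*. Mark exactly the roots of the blocks. The resulting tree has $2bm-1=\Theta(N)$ nodes and $bm^n\le K$ answers.

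Number the leaves of each block by $[m]$, and take $V$ from Lemma 5.2 with $d=n$. Let $H$ consist of the answers whose vector of leaf numbers is in $V$. This is a slice: we require that all values are leaves, that their blocks are equal, and that the equations of $V$ hold.

Any $(n+1)/2$ variables determine the block and the vector, so $H$ is free by Lemma 3.3. Its size is
$$\Omega\big(bm^{(n+1)/2}\big)=\Omega\big(Nm^{(n-1)/2}\big)=\Omega\big(\sqrt{NK}\big).$$
We conclude by Proposition 3.5. ∎

### 5.2 Upper Bound

We next prove Result 2.

**Theorem 5.3.** *For every fixed MSO query, ranked enumeration on trees with $N$ nodes is possible with preprocessing $O(N)$, delay $O(\log(K+1))$, and memory $\tilde O(N+\sqrt{NK})$ up to the $K$-th answer.*

We compile the answers into a formula and apply Theorem 4.1. We then reduce the preprocessing time to $O(N)$.

**Fragments and types.** Fix a complete deterministic bottom-up automaton over $\Lambda\times2^X$, with state set $Q$, that accepts a tree annotated by an assignment exactly when the assignment is an answer [19].

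A *fragment* is a tree in which at most three non-root leaves have been replaced by *holes*, which do not count as nodes. A *fragment of $T$* is a connected set of nodes with at most three edges leaving it downwards. These edges lead to its holes.

Let $\tau$ map $Y\subseteq X$ to the nodes of a fragment $P$ with $k$ holes. The *type* of $\tau$ consists of $Y$, $k$, and the function $Q^k\to Q$ that the automaton computes on $P$ annotated by $\tau$. There are finitely many types. We write $R(P,t)$ for the set of assignments of type $t$ on $P$. The type of an answer on a fragment of $T$ is the type of its restriction to the variables that it maps into this fragment.

**Lemma 5.4.** *In time $\tilde O(N)$, we can either detect that $\Phi$ has no answer on $T$, or build a formula of constant depth and size $\tilde O(N)$ representing the answers.*

*Proof.* We use a standard balanced decomposition (see [13], and [3] for balancing in MSO enumeration). Starting from $T$, recursively cut each fragment with at least two nodes along an edge, as follows.

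- If it has at most two holes, choose an edge that leaves at most three quarters of the nodes on each side. Such an edge exists in every tree of maximum degree three. Both parts have at most three holes.
- If it has three holes, cut above a lowest node that has at least two holes below it. This node has exactly two holes below it, so it is not the root, and both parts have two holes.

Call the fragments obtained, including $T$, *pieces*. The decomposition has height $O(\log N)$ and is computed in time $O(N\log N)$. The type of an assignment on a piece is determined by its types on the two parts. So one bottom-up pass finds which sets $R(P,t)$ are nonempty, and the type of the empty assignment on each piece.

For a piece $P$ and a type $t$ with a nonempty variable set and $R(P,t)\ne\emptyset$, we define a formula $F(P,t)$ for $R(P,t)$. Classify each $\tau\in R(P,t)$ by the smallest piece $P'\subseteq P$ containing its image.

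- If $P'$ is a single node, then $\tau$ maps all its variables to this node, and is represented by a product of inputs.
- Otherwise $P'$ is cut into $P_1$ and $P_2$, on which $\tau$ has types $t_1$ and $t_2$ with nonempty variable sets. The type of $\tau$ on $P$ depends only on $(P',t_1,t_2)$. Hence all of $R(P_1,t_1)\times R(P_2,t_2)$ is contained in $R(P,t)$. We represent this set by $F(P_1,t_1)\times F(P_2,t_2)$, using fresh copies of the subformulas.

The formula $F(P,t)$ is the disjoint union of these products, over all nodes and triples $(P',t_1,t_2)$ that occur. We find them in time $O(|P|)$ by a top-down pass that computes, for each piece $P'\subseteq P$, the map from types on $P'$ to types on $P$.

The number of variables decreases in each recursive call, so the depth is constant. The pieces contained in $P$ have total size $O(|P|\log N)$. By induction on the number $v$ of variables of $t$, the size and construction time of $F(P,t)$ are therefore $O(|P|\log^{v-1}N)$.

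The final formula is the union of the $F(T,t)$ over the accepting types $t$ with variable set $X$ and $R(T,t)\neq\emptyset$. If there is no such type, there is no answer. ∎

**Linear preprocessing.** By [2, Theorem 5.1], ranked enumeration for $\Phi$ is possible with preprocessing $O(N)$ and delay $O(\log N)$. That algorithm reserves large lazily initialized tables, but accesses them only $O(1)$ times per answer. Replacing them by balanced search trees gives an algorithm $\mathcal A$ with these time bounds and memory $O(N+K\log N)$.

We use $\mathcal A$ to supply answers while a second algorithm performs its preprocessing. Duplicates are removed by buffering, as in the Cheater's Lemma of Carmeli and Kröll [8].

**Lemma 5.5.** *Let $\mathcal B$ be a ranked enumeration algorithm for $\Phi$ with a known preprocessing bound $p$, where $N\le p\le N^{O(1)}$, with delay $O(\log N)$, and with memory $s(K)$ up to its $K$-th answer. Then ranked enumeration for $\Phi$ is possible with preprocessing $O(N)$, delay $O(\log(K+1))$ and memory $\tilde O(p)+O(s(\max(K,p)))$.*

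*Proof.* Assume that $p$ is even. Perform the preprocessing of $\mathcal A$, and then proceed in three stages.

1. During the first $p/2$ outputs, run $\mathcal A$ at twice the output rate. Store its first $p$ answers in a list $Z$, indexed by a search tree. If $\mathcal A$ terminates, output the rest of $Z$ and stop.
2. Output the second half of $Z$. Meanwhile, run the preprocessing of $\mathcal B$ and obtain its first $p$ answers, appending those outside $Z$ to a FIFO queue. This costs $O(\log N)$ per output.
3. For each further output, obtain one more answer of $\mathcal B$, if any remains, and append it to the queue unless it is in $Z$. Then remove and output the front of the queue.

Among the first $p+i$ answers of $\mathcal B$, at least $i$ are outside $Z$. So stage 3 finds the queue empty only when all answers have been output. The queue never holds more than $p+1$ elements.

The output consists of $Z$, followed by the other answers in the order of $\mathcal B$. No other answer is better than an element of $Z$. This is therefore a ranked enumeration, even if the two algorithms break ties differently.

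The delay is $O(\log N)$. To obtain $O(\log(K+1))$, compute the first $\lceil\sqrt N\rceil$ outputs during preprocessing, and resume after emitting them. ∎

*Proof of Theorem 5.3.* Lemma 5.4 and Theorem 4.1 give an algorithm $\mathcal B$ with $p=\tilde O(N)$ and $s(K)=\tilde O(N+\sqrt{NK})$. Apply Lemma 5.5. ∎

### 5.3 The Memory Exponent of Each Query

It remains to prove Result 3.

**Theorem 5.6.** *Let $\Phi$ be a fixed MSO query of growth degree $d\ge1$. Ranked enumeration for $\Phi$ is possible with preprocessing $O(N)$, delay $O(\log(K+1))$ and memory $\tilde O(N^{\lceil d/2\rceil})$. For every sufficiently large $N$, some tree with at most $N$ nodes forces $\Delta S=\Omega(N^{\lceil d/2\rceil})$.*

Theorem 5.3 gives this upper bound for odd $d$, but it loses a factor $\sqrt N$ for even $d$. We prove both bounds in terms of a structural parameter, which turns out to equal $d$.

Call a type $t$ *unbounded* if $|R(P,t)|$ is unbounded as $P$ ranges over all fragments. Let $\delta$ be the largest number of pairwise disjoint fragments of a tree on all of which one answer has an unbounded type. An unbounded type has at least one variable, so $\delta\le n$. Since $d\ge1$, some accepting type without holes and with variable set $X$ is unbounded, so $\delta\ge1$.

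**Lemma 5.7.** *For each unbounded type $t$ there is a variable $y$ such that, for every $m\geq 1$, some fragment of size $O(m)$ has $m$ assignments of type $t$ with pairwise distinct values of $y$.*

*Proof.* For a variable $y$ of $t$, let $U_y(P)=\{\tau(y):\tau\in R(P,t)\}$. Since $|R(P,t)|\le\prod_y|U_y(P)|$, there is a $y$ for which $|U_y(P)|$ is unbounded.

View holes as leaves with a special label. The set $U_y(P)$ is MSO-definable, so the fragments $P$ with exactly $U_y(P)$ marked form a regular tree language. Their prefix notations form a context-free language. By Parikh's theorem [17], the set of pairs $(|P|,|U_y(P)|)$ is a finite union of linear sets. One of these has a period whose second coordinate is positive. Adding this period $m$ times to the base vector proves the lemma. ∎

**Claim 5.8.** *For every sufficiently large $N$, some tree with at most $N$ nodes has $\Omega(N^\delta)$ answers, and these include a free set of size $\Omega(N^{\lceil\delta/2\rceil})$.*

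*Proof.* Fix a tree, an answer and fragments witnessing $\delta$. Let $t_1,\dots,t_\delta$ be the types, and let $\rho$ be the part of the answer mapped outside the fragments.

For each $s$, Lemma 5.7 gives a fragment of size $O(m)$, a variable $y_s$, and assignments $\tau_{s,1},\dots,\tau_{s,m}$ of type $t_s$ with distinct values of $y_s$. Substitute these fragments for the original ones, choosing $m=\Theta(N)$ so that the new tree has at most $N$ nodes. As the types are unchanged, the automaton accepts each of the $m^\delta$ distinct assignments
$$\gamma(a)=\rho\times\tau_{1,a_1}\times\dots\times\tau_{\delta,a_\delta},\qquad a\in[m]^\delta.$$

Take $V\subseteq[m]^\delta$ from Lemma 5.2 and let $H=\gamma(V)$. This is a slice, because it is defined by the following conditions:

- each $y_s$ takes one of its $m$ designated values, which determines an index $a_s$;
- each other variable of $t_s$ takes the value prescribed by $\tau_{s,a_s}$;
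- the remaining variables agree with $\rho$;
- the indices $a_s$ satisfy the equations of $V$.

Any $\lceil\delta/2\rceil$ of $y_1,\dots,y_\delta$ determine the element of $H$. So $H$ is free by Lemma 3.3. ∎

**Claim 5.9.** *On a tree with $N$ nodes, $\Phi$ has $\tilde O(N^\delta)$ answers. A product partition of them can be computed with time and cost $\tilde O(N^{\lceil\delta/2\rceil})$.*

*Proof.* Assume that there is an answer, and let $F$ be the formula of Lemma 5.4, with $s=\tilde O(N)$ gates. Choose a constant $c\ge1$ that bounds $|R(P,t)|$ for all types that are not unbounded. Call a gate *big* if $\#g>c$.

Set $\deg g=0$ if $g$ is not big. For a big gate with inputs $g_i$, set
$$\deg g=\begin{cases}\max(1,\ \deg g_1+\deg g_2)&\text{for a $\times$-gate},\\ \max(1,\ \max_i\deg g_i)&\text{for a $\uplus$-gate}.\end{cases}$$
The inputs of a gate that is not big are not big either. Hence the degree of every $\times$-gate is at least the sum of the degrees of its inputs, and the degree of every $\uplus$-gate is at least their maximum.

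*All degrees are at most $\delta$.* Call gates *independent* if any two of them lie on different sides of some $\times$-gate. By induction, the subformula of a gate of degree $k$ contains $k$ independent big gates. Since $\delta\ge1$, it suffices to consider independent big gates $g_1,\dots,g_k$ with $k\ge2$ and to show that $k\le\delta$.

Each $g_i$ is either the root of some $F(P,t)$ or the product gate of a triple $(P',t_1,t_2)$. In both cases, $\mathsf{rel}(g_i)\subseteq R(P_i,u_i)$ for the associated piece $P_i$ and a single type $u_i$. This type is unbounded, because $\#g_i>c$.

The two sides of the product gate of a triple use disjoint pieces, so the $P_i$ are pairwise disjoint. At each $\uplus$-gate, at most one input leads to any of the $g_i$. Choose this input when it exists, and an arbitrary input otherwise. These choices define an answer whose restriction to $\mathsf{var}(g_i)$ belongs to $\mathsf{rel}(g_i)$ for each $i$. Every other variable is assigned on the other side of a $\times$-gate above $g_i$, and hence outside $P_i$. So this answer has type $u_i$ on $P_i$ for each $i$, and $k\le\delta$.

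*Counting.* We have
$$\#g\le c^{|\mathsf{var}(g)|}\,|g|^{\deg g}.\tag{1}$$
This is immediate if $g$ is not big. For big gates it follows by induction, using $\sum_i|g_i|^k\le|g|^k$ for $k\ge1$ at $\uplus$-gates. At the output gate, (1) bounds the number of answers by $\tilde O(N^\delta)$.

*Partitioning.* Put $e=\lceil\delta/2\rceil$. As in Lemma 4.3, we recursively partition sets $A\times\mathsf{rel}(g)\times B$, starting at the output gate. Let $a$ and $b$ be the sums of the degrees of the gates that make up $A$ and $B$. We maintain
$$a\le e-1,\qquad b\le e-1,\qquad a+b+\deg g\le2e.$$
This holds initially, when $a=b=0$. By (1), $|A|=O(s^a)$ and $|B|=O(s^b)$. There are three cases.

- At a $\uplus$-gate, recurse on all inputs.
- At an input, emit the factors $A$ and $B\times\mathsf{rel}(g)$. The cost is $O(s^{e-1})$.
- At $g=g_1\times g_2$, if $a+\deg g_1<e$, move $g_1$ into $A$ and recurse on $g_2$. Otherwise, if $b+\deg g_2<e$, move $g_2$ into $B$ and recurse on $g_1$. If neither holds, emit the factors $A\times\mathsf{rel}(g_1)$ and $B\times\mathsf{rel}(g_2)$.

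When a product is emitted at a $\times$-gate, the invariant forces $a+\deg g_1=b+\deg g_2=e$. By (1), and since $a,b\le e-1$, its cost is
$$O\big(s^a|g|^{e-a}+s^b|g|^{e-b}\big)=O\big(s^{e-1}|g|\big).$$
The gates at which products are emitted have disjoint subformulas, so the total cost is $O(s^e)$. The factors can be listed in time $\tilde O(s^e)$. ∎

*Proof of Theorem 5.6.* The answer counts in Claims 5.8 and 5.9 show that $\delta=d$. The lower bound follows from Claim 5.8 and Proposition 3.5. Claim 5.9 and Lemma 4.2 give an algorithm with delay $O(\log N)$ whose preprocessing time and memory are $\tilde O(N^{\lceil d/2\rceil})$. Lemma 5.5 then gives the upper bound. ∎

## 6 Conclusion

We have determined, up to polylogarithmic factors, the memory needed for ranked enumeration of MSO queries on trees with polylogarithmic worst-case delay and a subset-monotone ranking oracle. In the worst case over queries, it is $N+\sqrt{NK}$ for the first $K$ answers. For the complete enumeration of any query of growth degree $d\ge1$, it is $N^{\lceil d/2\rceil}$. Each of these bounds can be reached within the time bounds of [2]. General smooth multivalued d-DNNFs can require polynomially more than $N+\sqrt{NK}$.

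Three questions remain open. First, our hard ranking functions can turn a strict inequality into a tie when both sides are extended. We do not know whether superlinear memory is necessary for functions that preserve strict inequalities, or for explicitly given sums. Second, our total-time tradeoff gives a superlinear memory bound for circuits, but not for MSO queries. For these, quasilinear memory might be compatible with total time $\tilde O(N+K)$. Third, we have matched the bound $\Delta S=\Omega(\sqrt{NK})$ only at polylogarithmic delay, and we do not know for which larger delays it is tight.
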